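# Sharp Thresholds for Nonuniform Sparse Recovery without Independent Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed $s$-sparse vector of length $N$ can be recovered by $\ell_1$-minimization from about $2s\ln(N/s)$ Gaussian measurements. We study structured random matrices, whose rows are independent but whose entries are not. We show that $(1+o(1))K^2s\max\{2\ln(N/s),\ln s\}$ samples suffice for every bounded orthonormal system with bound $K$ and every fixed complex vector, and that both terms are optimal. We then locate the phase transition of an individual real vector, for sparsity up to a power of $N$. This is done for partial Fourier matrices of prime order and, under a mild proviso, for all matrices with uncorrelated signs in each row. The threshold is given by an explicit convex program, and a fourth moment of the sign pattern decides whether it equals the Gaussian value.

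## 1 Introduction

Compressive sensing rests on the discovery that a sparse vector can be computed efficiently from a small number of linear measurements. The founding theorem of Candès, Romberg and Tao [5] concerns random Fourier samples, and structured measurements of this kind remain central in applications.

Let $x\in\mathbb C^N$ have $s=\|x\|_0\ge1$ nonzero entries, and let $A\in\mathbb C^{m\times N}$. We say that $x$ is *recovered* if it is the unique solution of

$$\min_{z\in\mathbb C^N}\|z\|_1\quad\text{subject to }Az=Ax. \tag{1.1}$$

Guarantees for a random matrix $A$ come in two forms.

- **Uniform recovery**: a single draw of $A$ recovers all $s$-sparse vectors.
- **Nonuniform recovery**: the vector $x$ is arbitrary, but is fixed before $A$ is drawn.

Our subject is the second form. For Gaussian matrices, real vectors and $s/N\to0$, recovery sets in at $m\sim2s\ln(N/s)$ [1, 8]. Ayaz and Rauhut [2] obtained the same constant 2, with $\ln N$ as the logarithm, for Bernoulli matrices and complex vectors. They pointed out that the much more general theory of Candès and Plan [4], which only needs independent isotropic rows with bounded entries, comes without good constants.

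There is a basic obstacle to closing this gap. The proof in [2] conditions on the columns in the support of $x$ and uses that the other columns are independent of them. In a Fourier or Hadamard matrix, a few columns may determine all the others.

In this paper we find the best constant in the Candès–Plan setting. We also determine how many measurements a *given* vector needs, a number that turns out to depend on its support and signs. In both results Bessel's inequality takes over the role of independence.

## 2 Main results

All statements are asymptotic as $N\to\infty$. The vector $x$, the numbers $s,m,K$ and the distribution of $A$ may depend on $N$ in any way, whereas $\alpha,\eta\in(0,1)$ are fixed. "With high probability" (whp) means with probability tending to 1.

### 2.1 Bounded orthonormal case

Throughout, the rows of $A$ are independent copies of a random vector $a\in\mathbb C^N$ with

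$$\mathbb E\,a_j\overline{a_k}=\delta_{jk},\qquad|a_j|\le K,\qquad\text{where }1\le K\le N. \tag{2.1}$$

Equivalently, $A$ samples a bounded orthonormal system at independent points.

**Theorem 2.1.** *Let $a$ satisfy (2.1), and let $x\in\mathbb C^N$ with $\|x\|_0=s$. If*

$$m\ge(1+\eta)\,K^2s\max\{2\ln(N/s),\ \ln s\}, \tag{2.2}$$

*then $x$ is recovered with high probability.*

*Conversely, for any $K$ and $s$ with $s\to\infty$ there are a real $a$ satisfying (2.1) and a real $x$ with $\|x\|_0=s$ such that recovery fails with high probability when $m\le(1-\eta)K^2s\max\{2\ln(N/s),\ln s\}$.*

**Remark:** For $K=1$ and $s\le N^{2/3}$, condition (2.2) is the Gaussian one. In particular, the constant 2 for Bernoulli matrices survives when the signs in a row are only pairwise independent.

### 2.2 Sign case

We call $A$ a *sign matrix* if $a$ satisfies (2.1) and takes values in $\{-1,1\}^N$. Examples are *Bernoulli matrices*, with independent symmetric entries, and *partial Hadamard matrices*, where $a$ is a uniformly chosen row of any $N\times N$ Hadamard matrix.

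Let $x\in\mathbb R^N$ have support $S$. For a probability vector $p$ on $S$ put

$$y_p=\sum_{j\in S}p_j\,\mathrm{sgn}(x_j)\,a_j,$$

and write $y$ when $p$ is uniform. With $I(r)=\frac{1+r}2\ln(1+r)+\frac{1-r}2\ln(1-r)$, define

$$R_\theta(x)=\min_p\ \mathbb E\,I(\theta|y_p|),\qquad m_\theta(x)=\frac{\ln(N/s)}{R_\theta(x)},\qquad m_*(x)=m_{1-1/N}(x). \tag{2.3}$$

The minimum is a deterministic convex program in $s$ variables. It involves only the joint law of the entries of $a$ on $S$. The factor $1-1/N$ is needed in the Fourier case below. For sign matrices $m_*\sim m_1$.

**Theorem 2.2.** *Let $A$ be a sign matrix and let $x\in\mathbb R^N$ with $\|x\|_0=s\le N^\alpha$, where $\alpha<1/2$.*

*(a) If $m\ge(1+\eta)m_*(x)$, then $x$ is recovered with high probability.*

*(b) If $m\le(1-\eta)m_*(x)$, then recovery fails with high probability, provided that $\ln s=o(\ln N)$ or that, for some fixed $B>0$,*

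$$\mathbb P\big(|y|>1-\ln^{-B}N\big)=o\big(1/(s\ln N)\big). \tag{2.4}$$

*For partial Hadamard matrices one may take any $\alpha\le1/(1+\ln2)\approx0.59$, and for Bernoulli matrices any $\alpha<1$.*

Condition (2.4) says that whp no sampled row is almost equal to $\pm\mathrm{sgn}(x)$ on $S$. If $s\ge\ln N$, then by Hoeffding's and Markov's inequalities it holds for all but a fraction $e^{-cs}$ of the sign patterns on any support. Theorem 2.6 below needs no such proviso.

**Remark:** Since $r^2/2\le I(r)\le r^2\ln2$, we always have

$$s\log_2(N/s)\le m_*(x)\le(2+o(1))\,s\ln(N/s). \tag{2.5}$$

For the Walsh–Hadamard matrix, the indicator of a subgroup attains the lower bound asymptotically. Indeed, uniform $p$ is optimal by symmetry, and $y$ takes only the values 0 and 1.

**Corollary 2.3.** *For a Bernoulli matrix and every real $x$ with $1\le s\le N^\alpha$, recovery has a sharp threshold at*

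$$m=\frac{\ln(N/s)}{\mathbb E\,I\big(|\xi_1+\dots+\xi_s|/s\big)},$$

*where the $\xi_j$ are independent symmetric signs. If $s\to\infty$, this is $(2+o(1))s\ln(N/s)$.*

### 2.3 Fourier case

We call $A$ a *Fourier matrix* if $a_j=e^{2\pi ij\omega/N}$ with $\omega$ uniform on $\mathbb Z_N$. We keep the definitions (2.3), now with

$$I(r)=\sup_{h\ge0}\Big\{hr-\ln\frac1{2\pi}\int_0^{2\pi}e^{h\cos\varphi}\,d\varphi\Big\}.$$

**Theorem 2.4.** *Let $A$ be a Fourier matrix with $N$ prime. Let $x\in\mathbb R^N$ be any vector with $\|x\|_0=s\le N^\alpha$ and $s\to\infty$.*

*(a) If $m\ge(1+\eta)\max\{m_*(x),s\ln s\}$, then $x$ is recovered with high probability.*

*(b) If $m\le(1-\eta)m_*(x)$, then recovery fails with high probability.*

*Moreover, $m_*(x)\ge c_0s\ln(N/s)$ for large $N$, with an absolute constant $c_0>0$. Hence $m_*(x)$ is the sharp threshold of every such vector when $\alpha\le c_0/(1+c_0)$.*

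The next result says when the threshold takes the Gaussian value. Put $d=1$ for sign matrices and $d=2$ for Fourier matrices, where one sample consists of two real numbers.

**Proposition 2.5.** *In the setting of Theorem 2.2 or 2.4 we have $m_*(x)\le(2/d+o(1))\,s\ln(N/s)$. Asymptotic equality holds if and only if $s\,\mathbb E|y|^4\to0$.*

**Remark:** In the Fourier case $s^4\,\mathbb E|y|^4$ is the signed additive energy $\sum_{j+k\equiv l+r}\mathrm{sgn}(x_jx_kx_lx_r)$. It is $o(s^3)$ for most sign patterns on any support. It is at least $2s^3/3$ for a positive vector supported on an arithmetic progression, so such a vector needs fewer samples by a constant factor.

### 2.4 Recovery with a margin

Let $\gamma(A,x)$ be the least $\theta$ such that

$$|\langle v_S,\mathrm{sgn}(x)\rangle|\le\theta\,\|v_{S^c}\|_1\quad\text{for all }v\in\ker A,$$

and put $\gamma=\infty$ if the columns indexed by $S$ are dependent. For $v\in\ker A$ and finite $\gamma$ we have $\|x+v\|_1\ge\|x\|_1+(1-\gamma)\|v_{S^c}\|_1$. Thus $\gamma<1$ implies recovery, and $1-\gamma$ measures its stability. Each level of $\gamma$ has its own threshold.

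**Theorem 2.6.** *Fix $\theta\in(0,1)$. Let $A$ be a sign matrix or a Fourier matrix of any order, and let $x\in\mathbb R^N$ with $\|x\|_0=s\le N^\alpha$.*

*(a) If $m\ge(1+\eta)\max\{m_\theta(x),s\ln s\}$, then $\gamma(A,x)\le\theta$ with high probability. For Bernoulli matrices the term $s\ln s$ can be dropped.*

*(b) If $m\le(1-\eta)m_\theta(x)$, then $\gamma(A,x)>\theta$ with high probability. Here we assume $\alpha<1/2$ unless $A$ is a Bernoulli, partial Hadamard or Fourier matrix.*

### 2.5 Relation to previous work

The condition $m\ge Cs\ln N$ for a fixed vector is due to Candès, Romberg and Tao [5] in the Fourier case. Candès and Plan [4] proved that $m\ge CK^2s\ln N$ suffices under (2.1), see also [12, Chapter 12]. The constants in these works are unspecified or far from optimal. Ayaz and Rauhut [2] reach the constant 2 but need independent entries. Unlike these authors, we do not give explicit failure probabilities.

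Exact thresholds are known for Gaussian matrices [1, 8] and, for $m$ proportional to $N$, for independent entries [3, 17]. Experiments indicate that Fourier and Hadamard matrices behave in the same way on random signals [9]. The rigorous results in this direction that we know of also use random supports, signs or phases [6, 10, 20]. Here the signal is deterministic, and by Proposition 2.5 its threshold need not be the Gaussian one.

The function $I$ of Section 2.2 appears in the work of Dyer, Füredi and McDiarmid [11] on convex hulls of independent vertices of the cube. Kaibel [15] found the thresholds for faces of fixed dimension of such polytopes, which is the counterpart of Corollary 2.3 for fixed $s$.

Several tools are borrowed. We correct an approximate dual vector by the golfing scheme of Gross [13]. Lemma B.1 is a variant of the weak restricted isometry property of [4], proved with the methods of [16, 18]. Compensated exponential moments are standard for self-normalized sums [7]. The weights in Section 3.5 are truncated Riesz products, and Lemma E.1 uses the sumset argument of Halász [14].

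## 3 Proofs

### 3.1 Notation

We write $S=\mathrm{supp}(x)$, $\chi=\mathrm{sgn}(x)$, $L=\ln(N/s)$ and $n=K^2s$, with $K=1$ for sign and Fourier matrices. The rows of $A$ are $a^1,\dots,a^m$, and $A_S$ is the submatrix of the columns in $S$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. For a function $h$ of $a$ put $\hat h_j=\mathbb E\,h\overline{a_j}$. Bessel's inequality reads $\sum_j|\hat h_j|^2\le\mathbb E|h|^2$.

Let $\nu$ be the uniform measure on $\{-1,1\}$ in the sign case and on the unit circle in the Fourier case. In both cases $I$ is the Legendre transform of $\Lambda(h)=\ln\int e^{h\,\mathrm{Re}\,\xi}d\nu(\xi)$.

Constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on fixed parameters, and $N$ is large. Adding rows preserves recovery and does not increase $\gamma$. We may therefore take $m$ equal to the bound in each statement, up to rounding. Then $m\asymp n\ln N$.

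### 3.2 A sufficient condition

**Proposition 3.1.** *Assume (2.1) and $m\asymp n\ln N$, and suppose that $\sigma_{\min}(A_S)\ge c\sqrt m$ whp. Fix $\theta\in(0,1)$. Suppose that functions $h,Q$ of $a$ and a number $t\asymp1/n$ satisfy the following conditions.*

*(i) $K|h|=O(1)$, $K^2\,\mathbb E|h|^2=O(1/n)$ and $0\le Q\le K^2|h|^2$.*

*(ii) $\hat h_j=t\chi_j$ for $j\in S$, and $|\hat h_j|\le\theta t$ for $j\notin S$.*

*(iii) For each fixed $\delta>0$ and $\zeta\in\mathbb C$ with $|\zeta|=1$, all but $O(s)$ indices $j$ satisfy*
$$\mathbb E\exp\big(\mathrm{Re}(\zeta h\overline{a_j})-Q\big)\le1+\delta/n.$$

*(iv) $m(\theta t-\mathbb EQ)\ge L+c_1\ln N$ for a fixed $c_1>0$.*

*Then $\gamma(A,x)\le\theta'$ whp, for every fixed $\theta'>\theta$.*

*Proof.* Fix $\theta_1\in(\theta,\theta')$ and a small $\delta>0$. Set aside four blocks $B_1,\dots,B_4$ of $k=\lceil\delta m\rceil$ rows each. With the other $m_0=m-4k$ rows form

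$$u=\frac1{m_0t}\sum_{i\le m_0}h(a^i)\,\overline{a^i}\ \in\ \mathrm{range}(A^*).$$

We have $\mathbb Eu_j=\hat h_j/t$. By (i), the summands of $u_j$ have modulus $O(1/\ln N)$, and $u_j$ has variance $O(1/\ln N)$. So (ii) and Bernstein's inequality give

$$\mathbb E\|u_S-\chi\|_2^2=O(s/\ln N),\qquad\mathbb E(|u_j|-\theta_1)_+^2\le N^{-c}\quad(j\notin S). \tag{3.1}$$

The second bound is sufficient for $O(s)$ columns. For the others we use (iii).

Choose a fixed finite set of unimodular numbers $\zeta$ such that $\max_\zeta\mathrm{Re}(\zeta z)\ge(\theta/\theta_1)|z|$ for all $z\in\mathbb C$. Call $j$ *regular* if the inequality in (iii) holds for all these $\zeta$. The sum $\sum_{i\le m_0}Q(a^i)$ has variance $O(\ln N)$. Hence the event $\mathcal E$ that it is at most $m_0\mathbb EQ+\delta\ln N$ holds whp. For regular $j$, independence of the rows yields

$$\mathbb E\,\mathbf 1_{\mathcal E}\,e^{m_0t(\mathrm{Re}(\zeta u_j)-\theta)}\le\exp\Big(-m_0(\theta t-\mathbb EQ)+\delta\ln N+\frac{\delta m_0}n\Big)\le\frac sN\,N^{-c_1/2},$$

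by (iv), if $\delta$ is small enough. Now $m_0t\ge1$ and $(|u_j|-\theta_1)_+\le(\theta_1/\theta)\max_\zeta(\mathrm{Re}(\zeta u_j)-\theta)_+$. We sum over the regular indices and use (3.1) for the rest. This gives

$$\mathbb E\,\mathbf 1_{\mathcal E}\sum_{j\notin S}(|u_j|-\theta_1)_+^2=O(sN^{-c}). \tag{3.2}$$

Next we improve the fit on $S$. Put $u^0=u$ and

$$e^l=\chi-u^l_S,\qquad u^{l+1}=u^l+k^{-1}B_{l+1}^*B_{l+1}e^l .$$

Given $e^l$, the increment has mean $e^l$. Put $r_l=\|e^l\|_2/\sqrt s$. Each coordinate of the increment is a sum of independent terms of modulus at most $r_ln/k$, with total variance at most $r_l^2n/k$. Since $n/k=O(1/\ln N)$, we obtain $\mathbb Er_l^2=O(\ln^{-l-1}N)$ for $0\le l\le4$. By Bernstein's inequality and a union bound, whp each step changes all coordinates outside $S$ by $O(r_l)=o(1)$.

Together with (3.2), this shows that whp $u^4$ is within Euclidean distance $o(\sqrt s\ln^{-2}N)$ of a vector that equals $\chi$ on $S$ and is bounded by $\theta_1+o(1)$ elsewhere. Every $v\in\ker A$ is orthogonal to $u^4$. Therefore

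$$|\langle v_S,\chi\rangle|\le(\theta_1+o(1))\|v_{S^c}\|_1+o(\sqrt s\ln^{-2}N)\|v\|_2.$$

By Lemma B.1 the last term is $o(1)\|v_{S^c}\|_1$. □

### 3.3 The bounded orthonormal case

We prove the first part of Theorem 2.1 by taking

$$h=\frac1n\sum_{j\in S}\chi_ja_j,\qquad t=\frac1n,\qquad Q=\ln\cosh(K|h|).$$

Then $K|h|\le1$, $\mathbb E|h|^2=s/n^2$ and $\hat h=t\chi$. Hence (i) and (ii) hold, and $\mathbb EQ\le1/(2n)$.

Put $r=K|h|$ and $X=\mathrm{Re}(\zeta h\overline{a_j})$, so that $|X|\le r$. Convexity gives $e^X\le\cosh r+X\sinh(r)/r$. Dividing by $\cosh r$ we obtain

$$\mathbb Ee^{X-Q}\le1+\mathrm{Re}(\zeta\hat g_j),\qquad\text{where }g=h\,\frac{\tanh r}r .$$

The function $g$ does not depend on $j$, and $|g|\le|h|$. By Bessel's inequality, $|\hat g_j|>\delta/n$ for at most $s/\delta^2$ indices. This is (iii).

Finally, $M=\max\{2L,\ln s\}$ is at least $\frac23\ln N$. For $\theta$ close to 1,

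$$m(\theta t-\mathbb EQ)\ge(1+\eta)(\theta-\tfrac12)M\ge L+\eta M/4,$$

which is (iv). Lemma A.1 supplies the bound on $\sigma_{\min}(A_S)$. Proposition 3.1 now gives $\gamma<1$ whp. □

### 3.4 Above the individual threshold

We prove Theorem 2.6(a). By (C.3) we may decrease $\theta$ slightly at the cost of decreasing $\eta$. It is thus enough to show that $\gamma\le\theta'$ whp for each fixed $\theta'>\theta$.

Let $p$ attain $R_\theta(x)$, extended by zero outside $S$. Put

$$z=\theta y_p,\qquad h=I'(|z|)\frac z{|z|},\qquad t=\mathbb E|h||y_p|,\qquad Q=\Lambda(|h|),$$

with $h=0$ where $z=0$. Note that $\mathbb E|y_p|^2=\|p\|_2^2\ge1/s$. By (C.2) and comparison with the uniform vector, $\|p\|_2^2\asymp1/s$. By (C.1), $|h|\asymp|y_p|$. Hence $t\asymp1/s$ and (i) holds.

The coefficients $\hat h_j$ are real. In the Fourier case this is because $\omega\mapsto-\omega$ conjugates both $a$ and $h$. Further, (C.1) gives $|h-d\cdot z|\le|h||z|^2\le\theta^2|h||y_p|$, while $\hat z_j=\theta p_j\chi_j$. Consequently

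$$|\hat h_j|\le\theta^2t\quad\text{whenever }p_j=0. \tag{3.3}$$

This covers all $j\notin S$. The derivative of $\mathbb EI(\theta|y_p|)$ in $p_j$ is $\theta\chi_j\hat h_j$, and $\sum_jp_j\chi_j\hat h_j=t$. Optimality on the simplex therefore gives $\chi_j\hat h_j\ge t$ for all $j\in S$, with equality if $p_j>0$. By (3.3), no $p_j$ with $j\in S$ can vanish. This proves (ii).

For (iii), consider $\Psi(\xi)=\exp(\mathrm{Re}(\zeta h\bar\xi)-Q)$. We have $\int\Psi\,d\nu\le1$, and $\|\Psi\|_*=O(|h|)$ in the notation of Appendix D. By (D.2), $\mathbb E\Psi(a_j)>1+\delta/s$ for only $O(s)$ indices.

Legendre duality gives $|h||z|-\Lambda(|h|)=I(|z|)$, so $\theta t-\mathbb EQ=R_\theta(x)$. Since $L\ge(1-\alpha)\ln N$, condition (iv) follows. Lemma A.1 and Proposition 3.1 finish the proof. □

### 3.5 Below the individual threshold

We show that a vector with small total rate is very close to the convex hull of the columns outside $S$.

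**Proposition 3.2.** *Let $A$ be a sign or Fourier matrix, $s\le N^\alpha$ and $m=O(s\ln N)$. For each $i\le m$ let $z_i$ be a function of $a^i$, with*

$$\max_i\mathbb E|z_i|^2=O(1/s),\qquad\sum_i\mathbb EI(|z_i|)\le(1-\eta)L.$$

*In the sign case assume $z_i\in[-1,1]$ and put $\varepsilon_N=N^{-c}$. In the Fourier case assume $|z_i|\le1-\ln^{-B}N$ with $B$ fixed, and put $\varepsilon_N=N^{-c/\ln\ln N}$.*

*For a suitable $c>0$, with probability at least $1-\varepsilon_N$ there is a probability vector $w$ on $S^c$ with $\|Aw-z\|_2\le\varepsilon_N$. Moreover, $(Aw)_i=z_i$ whenever $|z_i|=1$.*

*Proof.* In the sign case put $P_i(\xi)=1+z_i\xi$. In the Fourier case put

$$P_i(\xi)=\exp\big(\mathrm{Re}(\overline{h_i}\xi)-\Lambda(|h_i|)\big),\qquad h_i=I'(|z_i|)z_i/|z_i|.$$

In both cases

$$\int P_i\,d\nu=1,\qquad\int\xi P_i\,d\nu=z_i,\qquad\int P_i\ln P_i\,d\nu=I(|z_i|).$$

There is an $M\ge4$ such that, for $1\le u\le2$,

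$$P_i\le M,\quad|P_i-1|\le M|z_i|,\quad\|P_i^u\|_*\le M|z_i|,\quad\|(\xi-z_i)P_i\|_*\le M. \tag{3.4}$$

For signs, $M=4$ works. In the Fourier case $M$ can be taken to be a fixed power of $\ln N$. Indeed, $|h_i|\le2|z_i|\ln^BN$ by (C.1). Integration over an arc of length $1/(1+|h_i|)$ shows that $P_i\le C(1+|h_i|)$, and the other bounds follow by differentiation.

*Step 1: a moment bound.* Put $\kappa=\eta/(4\ln M)$, so that $(1+\kappa)M^\kappa\le1+\eta$. For $0\le P\le M$,

$$P^{1+\kappa}-1-(1+\kappa)(P-1)\le\kappa(1+\eta)(P\ln P-P+1).$$

To see this, compare second derivatives, noting that both sides vanish to second order at $P=1$. Hence $\int P_i^{1+\kappa}d\nu\le1+\kappa(1+\eta)I(|z_i|)$.

Write $P_{ij}=P_i(a^i_j)$ and

$$\Delta_j=\sum_i\Big|\mathbb EP_{ij}^{1+\kappa}-\mathbb E\int P_i^{1+\kappa}d\nu\Big|.$$

By (D.2) and (3.4), $\|\Delta\|_2=O(mM/\sqrt s)$. So the deterministic set $J=\{j\notin S:\Delta_j\le1\}$ omits only $O(sM^2\ln^2N)=o(N)$ indices.

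For a set $U$ of rows define

$$b_j^U=\frac sN\prod_{i\in U}P_{ij},\qquad F(b)=\frac b{1+b},\qquad H^U=\frac1s\sum_{j\in J}F(b_j^U)^2.$$

Since $F(b)^2\le b^{1+\kappa}$ and the rows are independent,

$$\mathbb EH^U\le e^{-\kappa L}\,e^{1+\kappa(1-\eta^2)L}=e^{1-\kappa\eta^2L}=:\beta. \tag{3.5}$$

We have $\beta\le N^{-c/\ln M}$, which decays faster than every power of $\ln N$.

*Step 2: the total weight.* Let $Z_i=s^{-1}\sum_{j\in J}F(b_j^{[i]})$, where $[i]=\{1,\dots,i\}$. Then $Z_0=|J|/(N+s)\to1$. We use the identity

$$F(bP)-F(b)=\frac b{(1+b)^2}(P-1)-\frac{F(b)^2(P-1)^2}{1+bP}$$

with $b=b_j^{[i-1]}$ and $P=P_{ij}$. The coefficients $q_j=s^{-1}b/(1+b)^2$ are independent of $a^i$ and satisfy $\|q\|_2^2\le H^{[i-1]}/s$. By (D.1) and (3.4),

$$|Z_i-Z_{i-1}|\le M|z_i|\,T_q(a^i)+M^2|z_i|^2H^{[i-1]}.$$

By Cauchy–Schwarz and (3.5), the expectation is $O(M^2\sqrt\beta/s)$. Summing over $i$ gives $\mathbb E|Z_m-Z_0|=O(M^2\sqrt\beta\ln N)$.

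*Step 3: the barycenter.* Put $\tilde w_j=F(b_j^{[m]})/s$ for $j\in J$, and $\tilde w_j=0$ otherwise. Fix $i$, let $U_i=[m]\setminus\{i\}$, and now put $q_j=F(b_j^{U_i})/s$. The identity $F(bP)=PF(b)+F(bP)F(b)(1-P)$ gives

$$(A\tilde w)_i-Z_mz_i=\sum_{j\in J}q_jP_{ij}(a^i_j-z_i)+\rho_i,\qquad|\rho_i|\le2M|z_i|\sqrt{H^{[m]}H^{U_i}}.$$

The function $(\xi-z_i)P_i(\xi)$ has $\nu$-mean zero, and $q$ is independent of $a^i$. By (D.1), the sum over $j$ has second moment $O(M^2\beta/s)$. Over all $i$ these moments add up to $O(M^2\beta\ln N)$. Also

$$\sum_i|\rho_i|^2\le4M^2\cdot H^{[m]}\cdot\sum_i|z_i|^2H^{U_i},$$

and the last two factors have expectations at most $\beta$ and $O(\beta\ln N)$.

By Markov's inequality, with probability at least $1-\beta^{1/10}$ we have $Z_m\ge1/2$ and $\|A\tilde w-Z_mz\|_2\le\beta^{1/10}$. Take $w=\tilde w/Z_m$. If $|z_i|=1$, we are in the sign case and $P_{ij}=0$ unless $a^i_j=z_i$. This gives the last assertion. □

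To pass to exact kernel vectors we use Lemma A.2. When all nonzero singular values of $A$ are at least $c\sqrt N$, the orthogonal projection $v$ of any $v^0$ onto $\ker A$ satisfies

$$\|v-v^0\|_1\le\sqrt N\|v-v^0\|_2\le c^{-1}\|Av^0\|_2. \tag{3.6}$$

*Proof of Theorem 2.6(b).* By (C.3) there is a fixed $\theta_1\in(\theta,1)$ with $mR_{\theta_1}(x)\le(1-\eta/2)L$. Let $p$ attain $R_{\theta_1}(x)$, and apply Proposition 3.2 to $z_i=\theta_1y_p(a^i)$. Write $p\chi$ for the entrywise product. Then $v^0=\theta_1p\chi-w$ satisfies $\|Av^0\|_2=o(1)$ whp. By (3.6) there is a kernel vector $v$ with $|\langle v_S,\chi\rangle|=\theta_1+o(1)$ and $\|v_{S^c}\|_1=1+o(1)$. □

### 3.6 Exact recovery in the sign and Fourier cases

*Proof of Theorems 2.2 and 2.4.* Write $R_*=R_{1-1/N}(x)$. By (C.2) and Lemma E.2,

$$(1-o(1))\frac d{2s}\le R_*\le\frac{C_0}s.$$

This gives the lower bound on $m_*$ in Theorem 2.4.

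Fix a small $\epsilon>0$ and take $\theta_0$ from Lemma E.2. Let $p^0$ attain $R_{\theta_0}(x)$. Then $\|p^0\|_2^2\le8R_{\theta_0}(x)\le8C_0/s$, so the lemma gives $R_*\le R_{\theta_0}(x)+\epsilon/s$. Part (a) of both theorems now follows from Theorem 2.6(a) with $\theta=\theta_0$. For sign matrices we use that $m_*\ge s\ln s$ when $\alpha\le1/(1+\ln2)$, by (2.5).

For part (b), put $p_j=(1-\epsilon)p^0_j+\epsilon/s$ on $S$. Then $\|p\|_2\le\|p^0\|_2$, and by convexity $\mathbb EI(\theta_0|y_p|)\le R_*+\epsilon C_0/s$. If $\epsilon$ is small, every $\rho$ admitted in Lemma E.2 therefore satisfies

$$m\,\mathbb EI(\rho)\le(1-\eta/2)L. \tag{3.7}$$

*Case 1: condition (2.4) holds.* By Lemma E.1 this includes Theorem 2.4, with $B=3$. Put $\delta=\epsilon\ln^{-B}N$. Since $|y_p|\le1-\epsilon(1-|y|)$, whp all rows satisfy $|y_p(a^i)|\le1-\delta$. Define

$$z_i=(1+\delta/2)\,y_p(a^i)\,\mathbf 1\{|y_p(a^i)|\le1-\delta\}.$$

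Then $|z_i|\le1-\delta/2$, and $\rho=|z_i|$ is admitted in Lemma E.2. By (3.7), Proposition 3.2 applies. Using (3.6), we find whp a kernel vector $v$ within $\ell_1$-distance $O(\varepsilon_N)=o(\delta)$ of $(1+\delta/2)p\chi-w$. It satisfies $\mathrm{Re}\langle v_S,\chi\rangle>\|v_{S^c}\|_1$. Hence $\|x-\tau v\|_1<\|x\|_1$ for small $\tau>0$.

*Case 2: $A$ is a sign matrix and $\ln s=o(\ln N)$.* Now $m=N^{o(1)}$. Put $Y=A(p\chi)$, and call row $i$ *free* if $|Y_i|<1$. Since all $p_j\ge\epsilon/s$, a free row has $|Y_i|\le1-2\epsilon/s$. Apply Proposition 3.2 to each of the $2m$ vectors

$$z=Y\pm(\epsilon/s)\,\mathbf 1\{i\text{ is free}\}\,e_i,$$

where $e_i$ is a coordinate vector. This is allowed by (3.7), because the perturbation adds at most $\ln2$ to the total rate. By a union bound, whp all $2m$ applications succeed.

The resulting points $Aw-Y$ vanish outside the free coordinates. For each free $i$, two of them lie within $N^{-c}$ of $\pm(\epsilon/s)e_i$. Since $N^{-c}<\epsilon/(s\sqrt m)$, no unit vector supported on the free coordinates separates these points from 0. So $Y=Aw$ for some probability vector $w$ on $S^c$. Then $v=p\chi-w$ is a nonzero kernel vector, and $\|x-\tau v\|_1=\|x\|_1$ for small $\tau>0$. □

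*Proof of Proposition 2.5.* For every $p$ put $D=\mathbb E|y_p-y|^2=\|p\|_2^2-1/s$. Then $\mathbb E|y|^4\le8\,\mathbb E|y_p|^4+32D$. Combining this with (C.2) and Lemma E.2, we obtain

$$(1-o(1))\Big(\frac d{2s}+c\,\mathbb E|y|^4\Big)\le R_*\le\frac d{2s}+C(\theta_0)\,\mathbb E|y|^4+\frac\epsilon s.$$

Since $\epsilon$ is arbitrary, both claims follow. □

*Proof of Corollary 2.3.* Uniform $p$ is optimal by convexity and exchangeability. If $s\ge\ln N$, then (2.4) follows from $\mathbb P(|y|>1/2)\le2e^{-s/8}$. Otherwise $\ln s=o(\ln N)$. Treating these two subsequences separately, we can apply Theorem 2.2. The last assertion follows from Proposition 2.5 and $\mathbb Ey^4\le3/s^2$. □

### 3.7 Optimality in the bounded orthonormal case

It remains to prove the converse in Theorem 2.1. First let $K=1$. If $2L\ge\ln s$, then $s\le N^{2/3}$, and the Bernoulli matrix is an example by Corollary 2.3.

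Otherwise choose a Hadamard matrix of order $s'\le s$ with $s'\sim s$. Such orders exist by Paley's construction, which gives order $q+1$ for each prime $q\equiv3\pmod4$. Let the first $s'$ entries of $a$ be a random row of this matrix, and let the others be independent symmetric signs. Take any real $x$ with support $\{1,\dots,s\}$.

By the coupon collector theorem, $(1-\eta)s\ln s$ samples whp miss a row of the Hadamard matrix. That row gives a real kernel vector $v$ supported in $S$. The function $\tau\mapsto\|x+\tau v\|_1$ is affine near 0, so recovery fails.

For general $K$, multiply $a$ by an independent variable that equals $K$ with probability $K^{-2}$ and 0 otherwise. Then (2.1) holds. Whp at most $(1-\eta/2)s\max\{2L,\ln s\}$ rows are nonzero, and the case $K=1$ applies. □

## A Singular values

**Lemma A.1.** *Assume (2.1). Then $\mathbb E\|A_S\|^2\le2m+n\ln s$. If $m/n\to\infty$ and $m\ge(1+\eta)n\ln s$, then $\sigma_{\min}(A_S)\ge c\sqrt m$ whp. For Bernoulli matrices the condition $m/s\to\infty$ suffices.*

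*Proof.* The matrix $A_S^*A_S$ has mean $m\,\mathrm{Id}$ and is a sum of independent positive semidefinite matrices of norm at most $n$. The matrix Chernoff inequalities [19, Theorem 5.1.1] give the first claim and, for $0<\delta<1$,

$$\mathbb P\big(\sigma_{\min}^2(A_S)\le\delta m\big)\le s\exp\big(-(1-\delta+\delta\ln\delta)m/n\big).$$

This tends to 0 for small fixed $\delta$. For Bernoulli matrices, [2, Lemma E.2] states that $\|A_S^*A_S/m-\mathrm{Id}\|\le1/2$ with probability at least $1-\varepsilon$ once $m\ge C(s+\ln(2/\varepsilon))$. □

**Lemma A.2.** *Whp all nonzero singular values of $A$ are at least $c\sqrt N$ if $A$ is a Fourier or partial Hadamard matrix, a Bernoulli matrix with $m=o(N)$, or a sign matrix with $m=o(\sqrt N)$.*

*Proof.* In the first two cases the eigenvalues of $A^*A/N$ are the multiplicities of the sampled rows. In the Bernoulli case apply Lemma A.1 to the transpose. For a sign matrix, $\mathbb E\langle a^1,a^2\rangle^2=N$, so $\mathbb E\|AA^*/N-\mathrm{Id}\|_F^2\le m^2/N$. □

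## B Kernel vectors are spread out

We use two known estimates. Write $\mathcal N$ for covering numbers, and call $\int_0^\infty\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon$ the entropy integral of a metric space.

First, let $|A_{ij}|\le K$ and equip the unit $\ell_1$-ball with the seminorm $\|Aw\|_\infty$. Maurey's method and the volume bound give, for $0<\epsilon\le1$,

$$\ln\mathcal N(K\epsilon)\le C\min\{\epsilon^{-2}\ln(2m)\ln(2N),\ N\ln(3/\epsilon)\}, \tag{B.1}$$

see [18] or [12, Chapter 12].

Second, let $\mathcal M$ be a symmetric set of matrices with entropy integral $\Gamma$ in the operator norm. Let $\xi$ be a vector of independent symmetric signs. Then [16, Theorem 1.4] implies

$$\mathbb E\sup_{M\in\mathcal M}\|M\xi\|_2\le C\Big(\sup_{M\in\mathcal M}\|M\|_F+\Gamma\Big). \tag{B.2}$$

**Lemma B.1.** *Assume (2.1) and $m\asymp n\ln N$, and suppose that $\sigma_{\min}(A_S)\ge c\sqrt m$ whp. Then whp*

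$$\|v_{S^c}\|_1\ge\sqrt s\,\ln^{-2}N\ \|v\|_2\quad\text{for all }v\in\ker A.$$

*Proof.* Let $W=\{w:w_S=0,\ \|w\|_2\le1,\ \|w\|_1\le\sqrt s\ln^{-2}N\}$. As $K\le N$, we have $\ln m=O(\ln N)$. Use (B.1) and split the integral at $\epsilon=1/N$. This shows that the entropy integral of $W$ for $\|Aw\|_\infty$ is $O(\sqrt n)$.

Put $D=\mathbb E\sup_W\big|\|Aw\|_2^2-m\|w\|_2^2\big|$. Given $A$, the process $\sum_i\xi_i|(Aw)_i|^2$ has subgaussian increments for the metric $2\sup_W\|Aw\|_2\cdot\|A(w-w')\|_\infty$. Symmetrization and Dudley's inequality yield $D\le C\sqrt n\sqrt{m+D}$. Hence $D=O(\sqrt{nm})=o(m)$.

For $w\in W$, the vector $A_S^*Aw$ is a sum of independent centered terms. Its symmetrization is $M_w\xi$ with $M_w=A_S^*\,\mathrm{diag}(Aw)$. We have

$$\|M_w\|_F\le\sqrt n\,\|Aw\|_2,\qquad\|M_w-M_{w'}\|\le\|A_S\|\,\|A(w-w')\|_\infty.$$

By (B.2) and Lemma A.1, $\mathbb E\sup_W\|A_S^*Aw\|_2=O(\sqrt{nm})=o(m)$.

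Thus whp every unit vector $v$ with $w=v_{S^c}\in W$ satisfies

$$\|Av\|_2^2\ge c^2m\|v_S\|_2^2+m\|w\|_2^2-o(m)>0.\qquad\square$$

## C The rate function

The function $E=e^\Lambda$ solves $E''+(d-1)E'/h=E$. It has the product expansion $E(h)=\prod_k(1+h^2/\lambda_k^2)$, where the $\lambda_k$ are the positive zeros of the cosine for $d=1$ and of the Bessel function $J_0$ for $d=2$.

Put $r=\Lambda'(h)$, so that $h=I'(r)$. Then $r/h=\sum_k2/(\lambda_k^2+h^2)$ decreases from $1/d$ and is at most $1/d-c\min\{h^2,1\}$. Monotonicity gives $hr'\le r$, while the differential equation gives $hr'=h(1-r^2)-(d-1)r$. It follows that, for $0\le r<1$,

$$cr^3\le I'(r)-d\cdot r\le r^2I'(r), \tag{C.1}$$

$$\frac d2r^2+cr^4\le I(r)\le-\frac d2\ln(1-r^2). \tag{C.2}$$

Moreover, $I(r)/r^2$ extends to a positive, increasing, continuous function on $[0,1)$. In the sign case it extends to $[0,1]$, with value $\ln2$ at 1. Hence, uniformly in $N$, $x$ and $a$,

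$$R_{\theta'}(x)/R_\theta(x)\to1\quad\text{as }\theta'\to\theta. \tag{C.3}$$

This holds for $\theta\in(0,1)$, and in the sign case also for $\theta=1$.

## D Bessel's inequality for functions of the entries

For a function $\Psi$ on $\{-1,1\}$ put $\|\Psi\|_*=|\Psi(1)-\Psi(-1)|/2$. For a smooth function on the circle put $\|\Psi\|_*=\sup_\varphi|\partial_\varphi^2\Psi(e^{i\varphi})|$.

**Lemma D.1.** *Let $A$ be a sign or Fourier matrix. For each $q\in\mathbb C^N$ there is a function $T_q(a)\ge0$ with $\mathbb ET_q^2\le C\|q\|_2^2$ such that, for all $\Psi$ simultaneously,*

$$\Big|\sum_jq_j\Big(\Psi(a_j)-\int\Psi\,d\nu\Big)\Big|\le\|\Psi\|_*\,T_q(a). \tag{D.1}$$

*Consequently, even if $\Psi$ itself depends on $a$,*

$$\sum_j\Big|\mathbb E\Psi(a_j)-\mathbb E\int\Psi\,d\nu\Big|^2\le C\,\mathbb E\|\Psi\|_*^2. \tag{D.2}$$

*Proof.* For signs take $T_q=|\sum_jq_ja_j|$. On the circle, the $k$th Fourier coefficient of $\Psi$ has modulus at most $\|\Psi\|_*/k^2$. So (D.1) holds with $T_q=\sum_{k\ne0}k^{-2}|\sum_jq_j(a_j)^k|$. Multiplication by $k$ is at most $|k|$-to-one on $\mathbb Z_N$. Hence $\mathbb E|\sum_jq_j(a_j)^k|^2\le|k|\,\|q\|_2^2$, and the bound on $T_q$ follows from the triangle inequality in $L^2$. For (D.2), take expectations in (D.1), apply Cauchy–Schwarz, and maximize over unit vectors $q$. □

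## E Rows that are aligned with the signal

**Lemma E.1.** *Let $A$ be a Fourier matrix with $N$ prime, and let $\|p\|_2^2<1/4$. Then for $0<\delta\le1/8$,*

$$\mathbb P(|y_p|\ge1-\delta)\le C\sqrt\delta\,\|p\|_2^2+1/N.$$

*Proof.* Let $\Omega$ be the set of frequencies in question. Define

$$\varrho(\omega)^2=\min_{|\zeta|=1}\sum_jp_j|a_j(\omega)-\zeta|^2=2-2\Big|\sum_jp_ja_j(\omega)\Big|.$$

The function $\varrho$ is subadditive. For $\omega\in\Omega$, the vector $(\chi_ja_j(\omega))_j$ is within $\sqrt{2\delta}$ of a unimodular constant in $L^2(p)$. So $\varrho\le2\sqrt{2\delta}$ on $\Omega-\omega_0$ for any $\omega_0\in\Omega$.

With $k=\lfloor1/(2\sqrt{2\delta})\rfloor\ge1$, the $k$-fold sumset of $\Omega-\omega_0$ therefore lies in $\{\varrho\le1\}$. By Parseval's identity this set has at most $4N\|p\|_2^2<N$ elements. The Cauchy–Davenport theorem gives $k(|\Omega|-1)\le4N\|p\|_2^2$. □

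**Lemma E.2.** *Let $s\le N^\alpha$. Let $A$ be a sign matrix, or a Fourier matrix with $N$ prime and $s\to\infty$. There is an absolute constant $C_0$ such that $\mathbb EI((1-1/N)|y|)\le C_0/s$ for large $N$.*

*Moreover, for each $\epsilon>0$ there is $\theta_0\in[1/2,1)$ with the following property for large $N$. Let $\|p\|_2^2\le8C_0/s$, and let $\rho$ be a function of $a$ with*

$$0\le\rho\le\min\{|y_p|/\theta_0,\ (1+|y_p|)/2\}.$$

*In the Fourier case assume also $\rho\le1-1/N$. Then $\mathbb EI(\rho)\le\mathbb EI(\theta_0|y_p|)+\epsilon/s$.*

*Proof.* For signs, both claims follow from the uniform continuity of $I(r)/r^2$ on $[0,1]$.

In the Fourier case, (C.2) gives $I(\rho)\le\min\{\ln(2/(1-|y_p|)),\ln N\}$. Integrating the tail bound of Lemma E.1, we find for fixed $\delta\le1/8$ that

$$\mathbb E\big[I(\rho);\,|y_p|>1-\delta\big]\le C\sqrt\delta\,\ln(2/\delta)\,\|p\|_2^2+\frac{\ln N}N.$$

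The last term is $o(1/s)$. On the complementary event we have $\rho\le1-\delta/2$, and $I(r)/r^2$ is uniformly continuous on $[0,1-\delta/2]$.

For the first claim take $p$ uniform, $\rho=(1-1/N)|y|$ and $\delta=1/8$. For the second, choose $\delta$ small and then $\theta_0$ close to 1. □
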